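\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]

\begin{document}

\title[Partially Identified Effects]{An Efficient Causal Bootstrap for Partially Identified Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many causal estimands, such as the share of units that gain from treatment, depend on the joint distribution of the potential outcomes and are only partially identified by an experiment. We derive an efficiency bound for design-based confidence limits on the finite-population average of any bounded, lower semicontinuous function of the potential outcomes. The bound extends Neyman's variance formula. It is the smallest sampling variance among the dual solutions of an optimal transport problem, minus the sampling fraction times the smallest variance of the unit-level effect among the primal solutions. It requires neither uniqueness of these solutions nor differentiability of the identified set. It is sharp at every distribution in unrestricted two-arm experiments and in all discrete models. We construct a causal bootstrap that is valid uniformly over finite populations and attains the bound, and we show that resampling from the plug-in least favorable coupling can fail.
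\end{abstract}

\maketitle

\section{Introduction}

A randomized experiment reveals the distribution of each potential outcome, but not how the potential outcomes of a unit are paired. For the average treatment effect, the pairing matters only for the variance (Neyman, 1923). Aronow, Green, and Lee (2014) bound that variance using the isotone coupling, and Imbens and Menzel (2021) obtain a bootstrap by re-randomizing a population imputed from that coupling. For the share of units who gain, the mean absolute effect, or effects under noncompliance or attrition, the pairing also affects the estimand itself.

Imbens and Menzel outline a rule for such cases (Section 2.4 of the arXiv version). One first keeps the couplings that are least favorable for the estimand, then those among them that are least favorable for the variance, and resamples from the result. Their theorems concern the average effect, for which the first step is vacuous. This paper determines which variance is the right one in general, shows that no valid procedure can improve on it, and gives a bootstrap that attains it.

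There are $N$ units and treatments $w=0,\dots,K$. Outcomes take values in a compact metric space $\cY$. The vector $Y_i(\cdot)=(Y_i(0),\dots,Y_i(K))$ lies in a known closed set $\cT\subseteq\cY^{K+1}$. Without restrictions, $\cT=\cY^{K+1}$. Smaller sets can express monotone response, exclusion restrictions when take-up is part of the outcome, or the fact that a covariate does not vary with $w$. The estimand is
\begin{equation}\label{tau}
\tau:=\frac1N\sum_{i=1}^N c\bigl(Y_i(0),\dots,Y_i(K)\bigr),
\end{equation}
where $c:\cT\to[0,1]$ is known and lower semicontinuous. Other bounded functions are handled by rescaling. We study lower confidence limits, since upper limits follow by considering $1-c$.

\begin{ass}\label{design}\textbf{(Sampling and Assignment)}
Disjoint groups of $n_0,\dots,n_K$ units are drawn uniformly at random, and $Y_i(w)$ is observed for the units in group $w$. As $n:=\sum_w n_w\to\infty$, we have $n_w/n\to p_w>0$ and $q_n:=n/N\to q\in[0,1]$. The shares $p_w$ are known.
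\end{ass}

The sharp lower bound on $\tau$ given the marginal distributions is the value of a linear program. Its primal solutions are couplings $P$, and its dual solutions are vectors of functions $\psi=(\psi_0,\dots,\psi_K)$. Our main result is that the best attainable accuracy is governed by
\begin{equation}\label{headline}
\sigma^2=\min_{\psi\text{ optimal}}\ \sum_{w}\frac{\var\bigl(\psi_w(Y(w))\bigr)}{p_w}\;-\;q\min_{P\text{ optimal}}\var_P(c).
\end{equation}
Theorem \ref{bound} shows that no valid confidence limit is more accurate than one based on a normal estimator with variance $\sigma^2/n$. This holds for all marginals, including those at which the identified bound has a kink. Theorem \ref{valid} shows that our bootstrap is valid uniformly over finite populations, and Theorem \ref{attain} shows that it attains the bound. The second term in \eqref{headline} can cancel the first, in which case design-based inference is more accurate than sampling-based inference by an order of magnitude in $n$.

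\subsection{Coverage and Accuracy}

We require coverage for every fixed population. A lower confidence limit $\hat b$, possibly randomized, is \emph{honest} at level $\alpha\in(0,1/2)$ if
\[
\limsup_{n\to\infty}\ \sup\ \pr(\hat b>\tau)\le\alpha .
\]
The supremum is over all populations in $\cT^N$, and the probability holds the population fixed.

We measure accuracy by the probability that $\hat b$ excludes the false value $\tau-t/\sqrt n$, for $t>0$. A procedure can be tailored to any single table of potential outcomes, so accuracy has to be averaged over tables. Like Imbens and Menzel, we let the $N$ units be independent draws from a distribution $P$ on $\cT$, and we write $\pr_P$ for the resulting probability. The target is still the finite-population quantity \eqref{tau}. This device plays no role in the coverage guarantee.

\subsection{Notation}

We write $Qf$ for $\int f\,dQ$, and $F(Q)$ for the vector of marginals of a distribution $Q$ on $\cT$. The joint distribution in the population is $P^p$, so that $\tau=P^pc$, and $F^p:=F(P^p)$. The empirical distributions in the groups are $\hat F=(\hat F_w)_w$. For marginals $F$ and a vector $\psi$ of bounded Borel functions on $\cY$, let
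\[
\psi_+(y):=\sum_w\psi_w(y_w),\qquad F\psi:=\sum_wF_w\psi_w,\qquad V_F(\psi):=\sum_w\frac{\var_{F_w}(\psi_w)}{p_w}.
\]
The set of distributions on $\cT$ with marginals $F$ is $\cC(F)$, and statements about ``every $F$'' refer to those for which it is nonempty. The sharp lower bound is $\tau_L(F):=\min_{Q\in\cC(F)}Qc$. Finally, $z_\alpha:=\Phi^{-1}(1-\alpha)$.

\section{The Causal Bootstrap for Partially Identified Effects}\label{sec2}

\subsection{The True Variance of an Additive Bound}

We call $\psi$ a \emph{minorant} if $\psi_+\le c$ on $\cT$. For any minorant, $\hat F\psi$ is unbiased for $F^p\psi\le\tau$. By Kantorovich duality, $\tau_L(F)$ is the supremum of $F\psi$ over minorants.

Let $S_{ww'}$ be the population covariance, with divisor $N-1$, of $\psi_w(Y_i(w))$ and $\psi_{w'}(Y_i(w'))$. The group mean $\hat F_w\psi_w$ has variance $(1/n_w-1/N)S_{ww}$, and distinct group means have covariance $-S_{ww'}/N$. Hence $n\var(\hat F\psi)=\frac{N}{N-1}\sigma_n^2(P^p,\psi)$, where
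\begin{equation}\label{sigman}
\sigma_n^2(Q,\psi):=\sum_w\frac n{n_w}\var_Q\bigl(\psi_w(Y(w))\bigr)-q_n\var_Q(\psi_+).
\end{equation}

\subsection{Least Favorable Coupling and Efficient Minorant}

The following reasoning motivates our definitions. A confidence limit based on $\hat F\psi$ is at risk only when the slack $P^p(c-\psi_+)$ is of order $n^{-1/2}$. The integrand is nonnegative, so in that case $\psi_+$ is close to $c$ for almost all units. The last term of \eqref{sigman} is then close to $q_n\var_{P^p}(c)$, whichever minorant is used. The choice of minorant and the choice of coupling therefore separate.

On the side of the coupling, define
\[
\Gamma(F):=\min\bigl\{\var_Q(c):Q\in\cC(F),\ Qc=\tau_L(F)\bigr\}.
\]
The minimum is attained because $c$ and $c^2$ are lower semicontinuous. We call a minimizer a \emph{least favorable coupling}. It minimizes first $Qc$ and then $Qc^2$, and it does not depend on the design.

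On the side of the minorant, define
\[
V(F):=\lim_{\delta\downarrow0}\ \inf\bigl\{V_F(\psi):\psi\text{ a minorant},\ F\psi\ge\tau_L(F)-\delta\bigr\}\in[0,\infty].
\]
A minorant is \emph{efficient} at $F$ if $F\psi=\tau_L(F)$ and $V_F(\psi)=V(F)$. The general form of \eqref{headline} is
\begin{equation}\label{sigma}
\sigma^2(F):=V(F)-q\,\Gamma(F).
\end{equation}
Lemma \ref{basic} shows that $V(F)\ge\Gamma(F)$, so this is nonnegative.

\begin{prp}\label{classes}\textbf{(Efficient Minorants)}
In each of the following cases, the convex class $\Psi$ contains an efficient minorant at every $F$.
\begin{enumerate}
\item[(a)] $\cY$ is finite, and $\Psi$ consists of the minorants bounded by a constant $B$ that depends only on $\cY$, $\cT$, and $c$.
\item[(b)] $K=1$, $\cT=\cY^2$, and $\Psi$ consists of the minorants bounded by $1$.
\item[(c)] $K=1$, $\cY$ is an interval, $\cT=\cY^2$, and $c$ is $\ell$-Lipschitz in each argument. The class $\Psi$ consists of the $\ell$-Lipschitz minorants bounded by $1$.
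\item[(d)] $K=1$, $\cY$ is an interval, $\cT=\cY^2$, and $c=\one\{y_1-y_0>\delta\}$. The class $\Psi$ consists of the pairs $\psi_0=g$, $\psi_1=-g(\cdot-\delta)$ with $g:\mathbb R\to[0,1]$ nonincreasing.
\end{enumerate}
\end{prp}

\subsection{Related Literature}

Bounds on functionals of the joint distribution of potential outcomes were studied by Makarov (1982), Heckman, Smith, and Clements (1997), and Fan and Park (2010). Galichon and Henry (2026) survey the connection with optimal transport.

The design-based literature on least favorable couplings treats point-identified estimands. Yu, Zhu, and Liu (2024) extend the causal bootstrap to stratified experiments, and Brennan et al.\ (2024) to general designs. Harshaw, Middleton, and S\"avje (2026) optimize quadratic variance bounds. For quantiles of individual effects, Caughey et al.\ (2023) and Du and Li (2026) give randomization inference that is valid in finite samples, a stronger coverage guarantee than ours. We are not aware of an earlier efficiency bound, or an efficient procedure, for general partially identified estimands under design uncertainty.

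Under sampling uncertainty alone, $\tau_L(\cdot)$ is in general only directionally differentiable. This invalidates the classical bootstrap (Sommerfeld and Munk, 2018; Fang and Santos, 2019) and rules out regular estimators (Hirano and Porter, 2012). Kaido and Santos (2014) obtain efficiency bounds for convex identified sets under conditions that restore differentiability. Recent work on transport bounds uses smooth densities (Lin et al., 2026) or entropic regularization (Costa and Gunsilius, 2026).

We borrow several ideas from this literature. That an estimated dual solution gives a valid bound even when it is inaccurate is the basis of Ji, Lei, and Spector (2023). Gafarov (2019) stabilizes a linear program with a vanishing quadratic penalty, and Chernozhukov, Lee, and Rosen (2013) trade the level of a bound against its precision. For $q=0$, Theorem \ref{bound} is close to the theory of one-sided tests over tangent cones (van der Vaart, 1998, Section 25.6; Rieder, 2000). The duality in Lemma \ref{descent} is of the kind used in unbalanced transport (Liero, Mielke, and Savar\'e, 2018).

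\subsection{Comparison to the Plug-in Rule}

The direct implementation of the rule outlined by Imbens and Menzel computes the least favorable coupling of $\hat F$ and re-randomizes it. This can fail even when $\tau_L(\hat F)$ is asymptotically normal and centered at $\tau$.

\begin{prp}\label{plugin}\textbf{(Failure of the Plug-in Rule)}
Let $K=1$, $\cT=[-1,1]^2$, $n_0=n_1=N/2$, and
\[
c(y_0,y_1)=y_1-y_0+(|y_1|-|y_0|)^2 .
\]
Let $Y_i(0)=Y_i(1)$ be independent draws from the uniform distribution on $[-1,1]$. Let $\hat k$ be the $1-\alpha$ quantile of $\sqrt n(\tau_L(\hat F^*)-\tau_L(\hat F))$, where $\hat F^*$ comes from re-randomizing a population whose distribution is the least favorable coupling of $\hat F$. Then the coverage of $\tau_L(\hat F)-\hat k/\sqrt n$ converges to $\Phi(z_\alpha/\sqrt2)$, which is $0.878$ for $\alpha=0.05$.
\end{prp}

In this example many couplings attain $\tau_L(F)$, but only one attains $\tau_L(\hat F)$. Estimation noise breaks the tie before the variance is considered. Our procedure therefore retains all couplings that are nearly optimal.

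\section{Bootstrap Procedure}

The procedure takes as inputs a class $\Psi$ of minorants and a class $\cG$ of test functions. The latter defines the distance $\|F-F'\|:=\max_w\sup_{g\in\cG}|F_wg-F'_wg|$.

\begin{ass}\label{entropy}\textbf{(Function Classes)}
$\Psi$ is a nonempty convex set of minorants. The class $\cG$ is uniformly bounded and contains $\psi_w$ and $\psi_w^2$ for all $\psi\in\Psi$ and all $w$. Convergence in $\|\cdot\|$ implies weak convergence. For some $A<\infty$ and $r\in(0,2)$, the covering numbers satisfy
\[
\sup_H\log \mathcal N\bigl(\epsilon,\cG,L^2(H)\bigr)\le A\epsilon^{-r},\qquad 0<\epsilon\le1,
\]
where $H$ ranges over distributions on $\cY$.\footnote{For a fixed population the sample space is finite, and no measurability issue arises. Under $\pr_P$ we take suprema and approximate optimizers to be measurable.}
\end{ass}

The assumption holds in case (a) of Proposition \ref{classes}, with $\cG$ a cube. It holds with $r=1$ in cases (c) and (d), where $\cG$ consists of the functions whose supremum norm and total variation are bounded by a suitable constant (van der Vaart and Wellner, 1996, Theorem 2.7.5). The distance is then equivalent to the Kolmogorov distance.

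\begin{ass}\label{tuning}\textbf{(Tuning Sequences)}
$\lambda_n=\kappa_n/\sqrt n$, where $\kappa_n\to\infty$ and $\kappa_n\le\log n$. Also $\eta_n\to0$ and $\eta_n\kappa_n^{(2-r)/4}\to\infty$.
\end{ass}

\subsection{Bootstrap Algorithm}

The algorithm has three steps. Both optimizations may be solved with an error of at most $1/n$.
\begin{enumerate}
\item \emph{Estimating the bound.} Choose $\hat\psi\in\Psi$ to maximize $\hat F\psi-\lambda_nV_{\hat F}(\psi)$, and set $\hat\tau_L:=\hat F\hat\psi$.
\item \emph{Imputing the coupling.} Choose $\hat P$ to minimize $Qc^2$ among the distributions $Q$ on $\cT$ that satisfy
\begin{equation}\label{feasible}
\|F(Q)-\hat F\|\le\lambda_n,\qquad Qc\le\hat\tau_L+\lambda_n .
\end{equation}
\item \emph{Resampling.} Draw $N$ units $Y_i^*(\cdot)$ independently from $\hat P$. Sample and assign them as in the experiment to obtain $\hat F^*$, and compute
\[
T^*:=\sqrt n\Bigl(\hat F^*\hat\psi-\frac1N\sum_{i=1}^N\hat\psi_+(Y_i^*(\cdot))\Bigr).
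\]
\end{enumerate}
Let $\hat k(\alpha)$ be the $1-\alpha$ quantile of $T^*$ given the data, and let $\hat\sigma^2$ be its variance. If no $Q$ satisfies \eqref{feasible}, both are set to zero. The first step is a concave quadratic program and the second is a linear program. Neither is repeated across replications.

\subsection{Confidence Intervals}

The lower confidence limit is
\begin{equation}\label{limit}
\hat b_L(\alpha):=\hat\tau_L-n^{-1/2}\max\{\hat k(\alpha),\eta_n\}.
\end{equation}
The floor $\eta_n$ matters only when the variance is close to zero.

Applying the algorithm to $1-c$, with its own class of minorants, and subtracting the results from one gives $\hat\tau_U$ and $\hat b_U(\alpha)$. As in Imbens and Manski (2004), one-sided critical values suffice when the identified set is wide. We set $\hat\alpha:=\alpha$ if $\hat\tau_U-\hat\tau_L>\lambda_n$, and $\hat\alpha:=\alpha/2$ otherwise. The two-sided interval is $CI:=[\hat b_L(\hat\alpha),\hat b_U(\hat\alpha)]$.

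\section{Examples}

We evaluate \eqref{sigma} for two arms, real outcomes, and $\cT=\cY^2$.

\subsection{The Average Effect}
For $c=y_1-y_0$ every coupling is optimal. An optimal minorant thus satisfies $\psi_+=c$ almost surely under the product coupling, which determines it up to constants. The isotone coupling minimizes $\var(c)$. With $U$ uniform on $[0,1]$,
\[
\sigma^2=\frac{\var(Y(0))}{p_0}+\frac{\var(Y(1))}{p_1}-q\var\bigl(F_1^{-1}(U)-F_0^{-1}(U)\bigr),
\]
which is the variance of Aronow, Green, and Lee (2014) and Imbens and Menzel (2021).

\subsection{The Share of Units Who Gain}
For $c=\one\{y_1-y_0>\delta\}$ we have $\tau_L=\sup_y\{F_0(y)-F_1(y+\delta)\}$. Since $c$ is an indicator, $\Gamma=\tau_L(1-\tau_L)$. Suppose that the marginals are continuous and that the supremum is positive and attained only at $y^*$. With $u_0=F_0(y^*)$ and $u_1=F_1(y^*+\delta)$,
\[
\sigma^2=\frac{u_0(1-u_0)}{p_0}+\frac{u_1(1-u_1)}{p_1}-q\,\tau_L(1-\tau_L).
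\]

For an irregular case, let $\delta=0$ and $p_0=p_1=1/2$. Let $F_0$ and $F_1$ be uniform on $[0,1]$ and $[s,1+s]$, with $0<s<1$. Then $\tau_L=s$ is attained at every threshold in $[s,1]$, and each threshold has $V_F\ge2s(1-s)$. The average of the two extreme thresholds is also optimal and has $V_F=s(1-s)=\Gamma$, so it is efficient. Hence $\sigma^2=(1-q)s(1-s)$. When the whole population is in the experiment, the variance bound is zero.

\subsection{The Mean Squared Effect}
Consider an upper limit for the average of $(y_1-y_0)^2$, with $p_0=p_1=1/2$ and $F_0=F_1$ symmetric about zero. The inequality $(y_1-y_0)^2\le2y_0^2+2y_1^2$ is an equality exactly when $y_1=-y_0$. This gives $V=\Gamma=16\var(Y^2)$ and $\sigma^2=16(1-q)\var(Y^2)$. Again all first-order uncertainty is due to sampling.

\section{Large Sample Theory}\label{sec5}

\subsection{Efficiency Bound}

The first result applies to every honest procedure and imposes no condition on $F$.

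\begin{thm}\label{bound}\textbf{(Efficiency Bound)}
Suppose Assumption \ref{design} holds, and let $P$ be a least favorable coupling of $F$. If $\hat b$ is honest at level $\alpha$, then for every $t>0$,
\begin{equation}\label{envelope}
\limsup_{n\to\infty}\ \pr_P\Bigl(\hat b>\tau-\frac t{\sqrt n}\Bigr)\le\Phi\Bigl(\frac t{\sigma(F)}-z_\alpha\Bigr),
\end{equation}
with the conventions $t/0=\infty$ and $t/\infty=0$.
\end{thm}

All couplings of $F$ generate the same distribution of the data, so the data can never rule out $P$. Suppose, for instance, that $\hat\tau-z_\alpha\hat s/\sqrt n$ is honest, that $\sqrt n(\hat\tau-\tau)$ has a limit with median zero under $\pr_P$, and that $\hat s$ converges in probability to $s$. Letting $t\downarrow z_\alpha s$ in \eqref{envelope} shows that $s\ge\sigma(F)$. If $V(F)=\infty$, no honest limit comes within $O_p(n^{-1/2})$ of $\tau$.

The proof constructs two populations that yield identical data and whose estimands differ by about $t/\sqrt n$. The first is independent of the assignment, so honesty applies to it. The second has a tractable likelihood ratio with respect to $\pr_P$.

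\subsection{Uniform Validity}

\begin{thm}\label{valid}\textbf{(Uniform Validity)}
Under Assumptions \ref{design}, \ref{entropy}, and \ref{tuning}, the limit $\hat b_L(\alpha)$ in \eqref{limit} is honest at level $\alpha$.
\end{thm}

The proof uses only that $c$ is Borel with values in $[0,1]$. It does not require $\Psi$ to contain an optimal minorant. It also allows $c$ and $\Psi$ to vary with $n$ while $\cG$ is fixed. Inverting the limits for $\one\{y_1-y_0>\delta\}$ over $\delta$ therefore gives honest limits for quantiles of individual effects.

\begin{cor}\label{two}\textbf{(Two-Sided Intervals)}
If these assumptions hold for both $c$ and $1-c$, then $\liminf_n\inf\pr(\tau\in CI)\ge1-\alpha$, where the infimum is over all populations.
\end{cor}

\subsection{Attaining the Bound}

The bias introduced by the penalty in the first step is controlled by
\begin{equation}\label{vdef}
v_\Psi(\lambda):=\inf_{\psi\in\Psi}\Bigl\{V_F(\psi)+\frac{\tau_L(F)-F\psi}{\lambda}\Bigr\},\qquad
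\rho_n:=\kappa_n\bigl\{v_\Psi(\lambda_n)-v_\Psi(2\lambda_n)\bigr\}.
\end{equation}

\begin{thm}\label{attain}\textbf{(Efficiency of the Bootstrap)}
Suppose Assumptions \ref{design}, \ref{entropy}, and \ref{tuning} hold and $\Psi$ contains an efficient minorant at $F$. Let $P$ be a least favorable coupling of $F$. Under $\pr_P$, $\hat\sigma\to\sigma(F)$ in probability. Along any sequence of sample sizes on which $\rho_n\to0$,
\[
\sqrt n(\hat\tau_L-\tau)\stackrel d\to N\bigl(0,\sigma^2(F)\bigr),\qquad
\pr_P\Bigl(\hat b_L(\alpha)>\tau-\frac t{\sqrt n}\Bigr)\to\Phi\Bigl(\frac t{\sigma(F)}-z_\alpha\Bigr)
\]
for every $t>0$. Moreover:
\begin{enumerate}
\item[(i)] If $V(F)-v_\Psi(\lambda)=o(1/|\log\lambda|)$ as $\lambda\downarrow0$, then $\rho_n\to0$. This is always the case when $\cY$ is finite.
\item[(ii)] If $\kappa_n=\log n$, then with no further condition $\rho_n\to0$ along a set of sample sizes of logarithmic density one.
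\end{enumerate}
\end{thm}

Here a set $S$ has logarithmic density one if $\sum_{n\le m,\,n\in S}n^{-1}\sim\log m$.

\begin{cor}\label{sharp}\textbf{(Sharpness)}
In cases (a) and (b) of Proposition \ref{classes}, for every $F$ some honest limit attains \eqref{envelope} for all $t>0$. In case (a), a single procedure does so at every $F$. In cases (c) and (d), a single procedure does so at every $F$ along a set of sample sizes that depends on $F$ and has logarithmic density one.
\end{cor}

Coverage is uniform, but efficiency is pointwise in $F$. At marginals that approach a kink as $n$ grows, $\hat\tau_L$ may have a downward bias of order $\lambda_n$. There is thus no conflict with Hirano and Porter (2012). All results are first-order, and we make no claim about refinements.

\appendix

\section{Randomization Distribution}

We use two published inequalities. Throughout, $C$ denotes a constant that does not depend on $n$ or on the population.

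First, let $S=\sum_ia_{i\pi(i)}$ for a uniformly random permutation $\pi$, and let $s^2=\var(S)>0$. The Kolmogorov distance of $(S-\E S)/s$ from $N(0,1)$ is at most $C\max_{ij}|a_{ij}|/s$. This follows from the third-moment bound of Bolthausen (1984).

Second, let $\mathcal H$ be a uniformly bounded class with the entropy bound of Assumption \ref{entropy}, and suppose $Hf^2\le\delta^2$ for all $f\in\mathcal H$. If $H_m$ is the empirical distribution of $m$ independent draws from $H$, then
\begin{equation}\label{maximal}
\E\sup_{f\in\mathcal H}\sqrt m\,|H_mf-Hf|\le C\bigl(\delta^{1-r/2}+\delta^{-r}m^{-1/2}\bigr),
\end{equation}
where $C$ does not depend on $H$ (van der Vaart and Wellner, 2011, Theorem 2.1). The same bound holds for sampling without replacement from a finite population with distribution $H$, by Hoeffding's comparison inequality (van der Vaart and Wellner, 1996, Proposition A.1.9).

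\begin{lem}\label{clt}
Let $|\psi_w|\le B$ for all $w$.
\begin{enumerate}
\item[(a)] For a fixed population, $\sqrt n(\hat F-F^p)\psi$ has mean zero and variance $s^2=\frac N{N-1}\sigma_n^2(P^p,\psi)$.
\item[(b)] Under $\pr_Q$, the same statistic has mean zero and variance $s^2=\sigma_n^2(Q,\psi)$.
\end{enumerate}
In both cases its Kolmogorov distance from $N(0,s^2)$ is at most $C/(s\sqrt n)$. Its $1-\alpha$ quantile is $z_\alpha s+O(n^{-1/2})$, uniformly in $\psi$ and in the population or $Q$.
\end{lem}

\textsc{Proof:} The variance in (a) was computed in Section \ref{sec2}. The statistic is a centered permutation sum with entries of order $n^{-1/2}$, so Bolthausen's bound applies.

In (b), condition on the groups. The statistic is then a sum of independent terms of order $n^{-1/2}$, with variance
\[
\sum_w\frac n{n_w}\var_Q(\psi_w)-2q_n\sum_w\cov_Q(\psi_w,\psi_+)+q_n\var_Q(\psi_+)=\sigma_n^2(Q,\psi),
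\]
and the Berry--Esseen theorem applies.

If $s\sqrt n$ exceeds a large constant, the quantile is $s\{z_\alpha+O(1/(s\sqrt n))\}$. Otherwise $s$ is $O(n^{-1/2})$, and so is the quantile by Chebyshev's inequality. \qed

\medskip
In particular, $\hat\sigma^2=\sigma_n^2(\hat P,\hat\psi)$ when $\hat P$ exists, and $\hat k(\alpha)=z_\alpha\hat\sigma+O(n^{-1/2})$.

Let $J_\lambda(\psi):=F\psi-\lambda V_F(\psi)$. Since $V_F$ is a quadratic form,
\[
J_\lambda\Bigl(\frac{\psi+\psi'}2\Bigr)=\frac{J_\lambda(\psi)+J_\lambda(\psi')}2+\frac\lambda4V_F(\psi-\psi').
\]
By convexity of $\Psi$, all $\psi,\psi'\in\Psi$ therefore satisfy
\begin{equation}\label{concave}
\frac\lambda2V_F(\psi-\psi')\le2\sup_\Psi J_\lambda-J_\lambda(\psi)-J_\lambda(\psi').
\end{equation}

\begin{lem}\label{stable}
Suppose Assumptions \ref{design}, \ref{entropy}, and \ref{tuning} hold. Consider either a sequence of fixed populations with $F=F^p$, or $\pr_P$ with $F=F(P)$. Let $\psi^n\in\Psi$ be nonrandom and maximize $J_{\lambda_n}$ up to $1/n$. Then
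\[
\|\hat F-F\|=O_p(n^{-1/2}),\quad V_F(\hat\psi-\psi^n)=O_p(\kappa_n^{-1}),\quad \sqrt n(\hat F-F)(\hat\psi-\psi^n)=o_p(\eta_n).
\]
Furthermore $J_{\lambda_n}(\hat\psi)=\sup_\Psi J_{\lambda_n}-o_p(n^{-1/2})$ and $\hat\tau_L=F\psi^n+o_p(\lambda_n)$.
\end{lem}

\textsc{Proof:} Group $w$ is a sample from $F_w$, drawn either without replacement or independently. The first claim thus follows from \eqref{maximal} applied to $\cG$. It implies $\sup_\Psi|V_{\hat F}-V_F|=O_p(n^{-1/2})$, so the objective of the first step is uniformly within $O_p(n^{-1/2})$ of $J_{\lambda_n}$. Hence $J_{\lambda_n}(\hat\psi)\ge\sup_\Psi J_{\lambda_n}-O_p(n^{-1/2})$, and \eqref{concave} gives the second claim.

For the third claim, fix $M$ and consider the functions $\psi_w-\psi^n_w-F_w(\psi_w-\psi_w^n)$ with $\psi\in\Psi$ and $V_F(\psi-\psi^n)\le M/\kappa_n$. Subtracting a fixed function and bounded constants preserves the form of the entropy bound. By \eqref{maximal} with $\delta^2=M/\kappa_n$, the expected supremum over this class is $O(\kappa_n^{-(2-r)/4})=o(\eta_n)$. The function corresponding to $\hat\psi$ belongs to the class with probability arbitrarily close to one when $M$ is large.

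Comparing the empirical objective at $\hat\psi$ and at $\psi^n$ now gives
\[
J_{\lambda_n}(\hat\psi)\ge J_{\lambda_n}(\psi^n)-\frac1n-|(\hat F-F)(\hat\psi-\psi^n)|-2\lambda_n\sup_\Psi|V_{\hat F}-V_F|,
\]
which proves the fourth claim. Finally,
\[
F\hat\psi-F\psi^n=J_{\lambda_n}(\hat\psi)-J_{\lambda_n}(\psi^n)+\lambda_n\{V_F(\hat\psi)-V_F(\psi^n)\}=o_p(\lambda_n),
\]
and $\hat\tau_L-F\hat\psi=O_p(n^{-1/2})=o_p(\lambda_n)$. \qed

\begin{lem}\label{varid}
Uniformly over distributions $Q$ on $\cT$ that satisfy \eqref{feasible},
\[
\sigma_n^2(Q,\hat\psi)=\sum_w\frac n{n_w}\var_{\hat F_w}(\hat\psi_w)-q_n\bigl(Qc^2-\hat\tau_L^2\bigr)+O(\lambda_n).
\]
\end{lem}

\textsc{Proof:} The first constraint matches the first two moments of each $\hat\psi_w$ to their empirical values up to $\lambda_n$. In particular $|Q\hat\psi_+-\hat\tau_L|\le(K+1)\lambda_n$. Since $\hat\psi_+\le c$, the second constraint gives $Q|c-\hat\psi_+|\le(K+2)\lambda_n$. Both functions are bounded, so $Q\hat\psi_+^2=Qc^2+O(\lambda_n)$. Substituting in \eqref{sigman} gives the claim. \qed

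\section{Proofs for Section \ref{sec2}}

We suppress the argument $F$ in $\tau_L$, $V$, and $\Gamma$. Let $v(\lambda)$ be defined as in \eqref{vdef}, with the infimum over all minorants. The supremum of $J_\lambda$ over all minorants is then $\tau_L-\lambda v(\lambda)$.

\begin{lem}\label{basic}
We have $v(\lambda)\uparrow V$ as $\lambda\downarrow0$, and $V\ge\Gamma$.
\end{lem}

\textsc{Proof:} Let $V_\delta$ be the infimum in the definition of $V$. Then
\[
\min\{V_\delta,\delta/\lambda\}\le v(\lambda)\le V_\delta+\delta/\lambda .
\]
The second inequality gives $v(\lambda)\le V$, and the first gives $\lim_{\lambda\downarrow0}v(\lambda)\ge V_\delta$ for every $\delta$. Monotonicity is clear.

Next, take minorants with $F\psi^j\to\tau_L$ and $V_F(\psi^j)\to V$, and a least favorable coupling $P$. Then $P|c-\psi^j_+|=\tau_L-F\psi^j\to0$. Fatou's lemma and the Cauchy--Schwarz inequality give $\Gamma\le\liminf_j\var_P(\psi^j_+)\le\lim_jV_F(\psi^j)=V$. \qed

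\subsection*{Proof of Proposition \ref{classes}, case (a)}
The minorants form a polyhedron. By linear programming duality, those with $F\psi=\tau_L$ form a nonempty face $\Psi^*$. Consider the polyhedron
\[
\mathcal X:=\{(\psi_w-a_w)_w:\psi\in\Psi^*,\ a\in\mathbb R^{K+1}\}.
\]
Minimizing $V_F$ over $\Psi^*$ is equivalent to minimizing $\sum_{w,y}\omega_{wy}x_w(y)^2$ over $x\in\mathcal X$, where $\omega_{wy}=F_w(\{y\})/p_w$.

With the positive weights $\omega_{wy}+\epsilon$, the minimizer is the weighted least squares projection of the origin on the affine hull of some face of $\mathcal X$. Only finitely many such affine spaces arise as $F$ varies. Weighted projections of a point on a fixed affine space are bounded uniformly over all positive weights (Stewart, 1989). Letting $\epsilon\downarrow0$, we obtain a minimizer $x$ for the weights $\omega$ that is bounded by a constant independent of $F$. Adding $\tau_L-Fx$ to $x_0$ gives a minimizer $\psi^*$ of $V_F$ on $\Psi^*$, bounded by a constant $B$ independent of $F$.

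By Hoffman's (1952) error bound for linear inequalities, every minorant $\psi$ is within distance $C_F(\tau_L-F\psi)$ of $\Psi^*$, for some $C_F<\infty$. Since $V_F^{1/2}$ is a seminorm, it follows that $V_F(\psi)\ge V_F(\psi^*)-C_F'(\tau_L-F\psi)$ for some $C_F'<\infty$. Hence $v(\lambda)=V_F(\psi^*)$ for small $\lambda$. By Lemma \ref{basic}, $\psi^*$ is efficient and
\begin{equation}\label{exact}
v(\lambda)=V\quad\text{for all sufficiently small }\lambda .
\end{equation}
\qed

\subsection*{Proof of Proposition \ref{classes}, cases (b)--(d)}
We first verify two properties of $\Psi$.

\emph{For all marginals $F'$, $\sup_\Psi F'\psi=\tau_L(F')$.} In case (b), normalize any minorant so that $\sup\psi_1=0$, which implies $\psi_0\le1$. Then $(\max\{\psi_0,0\},\max\{\psi_1,-1\})$ is a larger minorant that is bounded by $1$. In case (c), further replace $\psi_0$ by $\inf_{y_1}(c-\psi_1)$, and then $\psi_1$ by $\inf_{y_0}(c-\psi_0)$. This increases both functions, keeps them bounded by $1$, and makes them $\ell$-Lipschitz. Case (d) follows from the formula $\tau_L(F')=\sup_y\{F'_0(y)-F'_1(y+\delta)\}$ (Strassen, 1965; Makarov, 1982).

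\emph{$\Psi$ is closed in $\prod_wL^2(F_w)$.} In case (b), take the pointwise lower limit of an almost surely convergent subsequence. In cases (c) and (d), use the Arzel\`a--Ascoli theorem and Helly's selection theorem, respectively.

The first property gives $V<\infty$. The second shows that $\Psi$ is weakly compact, so $J_\lambda$ has a maximizer $\psi^\lambda\in\Psi$. For small $\lambda$,
\[
F'_w:=\bigl\{1-2\lambda(\psi^\lambda_w-F_w\psi_w^\lambda)/p_w\bigr\}F_w
\]
is a probability distribution. For every bounded $\psi$,
\[
J_\lambda(\psi)=J_\lambda(\psi^\lambda)+F'(\psi-\psi^\lambda)-\lambda V_F(\psi-\psi^\lambda).
\]
The first-order condition on the convex set $\Psi$ gives $F'\psi^\lambda=\sup_\Psi F'\psi=\tau_L(F')$. Thus $F'(\psi-\psi^\lambda)\le0$ for every minorant, and $\psi^\lambda$ maximizes $J_\lambda$ among all minorants. It follows that
\[
V_F(\psi^\lambda)+(\tau_L-F\psi^\lambda)/\lambda=v(\lambda)\le V .
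\]
Since $V_F$ is weakly lower semicontinuous, any weak limit point of $\psi^\lambda$ as $\lambda\downarrow0$ is efficient. \qed

\subsection*{Proof of Proposition \ref{plugin}}
For any marginals, $\tau_L$ is the difference in means plus the squared quadratic Wasserstein distance $D$ between the two distributions of $|Y|$. Suppose both are within Kolmogorov distance $e$ of the uniform distribution on $[0,1]$. Their quantile functions are then within $e$ of the identity, so $D\le4e^2$. By \eqref{maximal}, we may take $e=O_p(n^{-1/2})$ in the sample and in the bootstrap sample, so $D$ is negligible in both. Since $\tau=0$, we obtain $\sqrt n(\tau_L(\hat F)-\tau)\stackrel d\to N(0,4/3)$.

Almost surely, a single coupling attains $\tau_L(\hat F)$. It pairs the observations by the ranks of their absolute values, and the bootstrap population contains two copies of each pair. The signs are independent of each other and of the absolute values. The covariance of the imputed potential outcomes therefore tends to zero, and the variance of their difference tends to $2/3$. By Lemma \ref{clt}(a), the bootstrap distribution converges in probability to $N(0,4/3-2/3)$. Hence $\hat k\to z_\alpha\sqrt{2/3}$ in probability, and the claim follows. \qed

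\section{Proofs for Section \ref{sec5}}

The first lemma finds a direction in which the identified bound falls nearly at rate $\sqrt V$. It takes the place of a derivative.

\begin{lem}\label{descent}
Let $0<V'<V$. There is a distribution $P'$ on $\cT$ with marginals $(1+h_w)F_w$, where $h_w\in L^2(F_w)$, such that
\[
d:=\tau_L-P'c>0\qquad\text{and}\qquad 0<H^2:=\sum_wp_wF_wh_w^2\le d^2/V' .
\]
\end{lem}

\textsc{Proof:} By Lemma \ref{basic}, choose $\lambda>0$ with $v(\lambda)\ge V'$. For distributions $Q$ on $\cT$ and continuous $\psi$, let
\[
\Lambda(Q,\psi):=Q(c-\psi_+)+F\psi-\lambda V_F(\psi).
\]
This is affine and lower semicontinuous in $Q$ on a compact convex set, and concave and continuous in $\psi$. By the minimax theorem of Sion (1958), $\min_Q\sup_\psi\Lambda=\sup_\psi\min_Q\Lambda$.

Adding the constant $\min_\cT(c-\psi_+)$ to $\psi_0$ produces a minorant $\tilde\psi$, and
\[
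\min_Q\Lambda(Q,\psi)=J_\lambda(\tilde\psi)\le\tau_L-\lambda V' .
\]
Hence there is $P'$, with marginals $F'$, such that for all continuous $\psi$,
\[
(F-F')\psi-\lambda V_F(\psi)\le d-\lambda V' .
\]
Taking $\psi=0$ shows that $d\ge\lambda V'>0$. Replacing $\psi$ by $a\psi$ and maximizing over $a\in\mathbb R$ gives
\[
\{(F'-F)\psi\}^2\le4\lambda(d-\lambda V')V_F(\psi)\le\frac{d^2}{V'}\sum_w\frac{F_w\psi_w^2}{p_w}.
\]
By the Riesz representation theorem, $(F'-F)\psi=\sum_wF_w(h_w\psi_w)$ for functions $h_w$ with $H^2\le d^2/V'$. Continuous functions determine measures, so $F_w'=(1+h_w)F_w$. Finally $H>0$, since otherwise $P'\in\cC(F)$ and $P'c<\tau_L$. \qed

\subsection*{Proof of Theorem \ref{bound}}
There is nothing to prove if $\sigma(F)=0$. Otherwise fix $V'$ with $q\Gamma<V'<V$, and take $P'$, $h$, $d$, and $H$ from Lemma \ref{descent}. Note that $F_wh_w=0$. Define
\[
x:=-\sum_wp_w\cov_P\bigl(h_w(Y(w)),c\bigr).
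\]
By the Cauchy--Schwarz inequality, $|x|\le H\sqrt\Gamma$. Hence $d-qx\ge H(\sqrt{V'}-q\sqrt\Gamma)>0$. Fix $t'>t$, and set $u:=t'/(d-qx)$ and $\epsilon:=u/\sqrt n$.

\emph{Step 1: two populations with the same data.}
Mark each unit independently with probability $\epsilon$. In population $a$, draw the marked units from $P'$ and the others from $P$. Draw the groups independently of this population.

Population $b$ agrees with population $a$ on the unmarked units. A marked unit in group $w$ keeps its observed outcome $Y_i(w)$, and its other outcomes are redrawn from the conditional distribution of $P$ given $Y(w)$. This is well defined because the marginals of $P'$ are absolutely continuous with respect to those of $P$. A marked unit outside the sample is redrawn from $P$.

The two populations yield the same data, and hence the same $\hat b$. Given the groups, the units of population $b$ are independent. They have distribution $\{1+\epsilon h_w(y_w)\}P(dy)$ in group $w$, and $P$ outside the sample. The joint distribution of population $b$ and the groups therefore has density
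\[
L_n:=\prod_w\ \prod_{i\text{ in group }w}\bigl\{1+\epsilon h_w(Y_i(w))\bigr\}
\]
with respect to $\pr_P$.

Let $\tau^a$ and $\tau^b$ be the two estimands. Redrawing a marked unit raises the expected value of $c$ by $d+\cov_P(h_w,c)$ in group $w$, and by $d$ outside the sample. Given the groups, $\sqrt n(\tau^b-\tau^a)$ thus has mean
\[
u\Bigl\{d+q_n\sum_w\frac{n_w}n\cov_P(h_w,c)\Bigr\}\to u(d-qx)=t',
\]
and its variance is at most $n\epsilon/N\to0$. So $\sqrt n(\tau^b-\tau^a)\to t'$ in probability.

\emph{Step 2: using honesty.}
Let $g\ge0$ be bounded and Lipschitz. The groups are independent of population $a$. Conditioning on that population and using honesty gives
\[
\limsup_n\ \E\Bigl[g\bigl(\sqrt n(\tau^a-\tau_L)+t'\bigr)\bigl(\one\{\hat b>\tau^a\}-\alpha\bigr)\Bigr]\le0 .
\]
By Step 1, the argument of $g$ equals $\sqrt n(\tau^b-\tau_L)+o_p(1)$. Also $\one\{\hat b>\tau^b-t/\sqrt n\}\le\one\{\hat b>\tau^a\}$ with probability tending to one. Write $\xi_n:=\sqrt n(\tau-\tau_L)$ and $I_n:=\one\{\hat b>\tau-t/\sqrt n\}$. Changing measure from population $b$ to $\pr_P$ gives
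\begin{equation}\label{weighted}
\limsup_n\ \E_P\bigl[L_n\,g(\xi_n)(I_n-\alpha)\bigr]\le0 .
\end{equation}

\emph{Step 3: passing to the limit.}
Under $\pr_P$, square integrability implies that the largest of the terms $|\epsilon h_w(Y_i(w))|$ tends to zero in probability, and that the sum of their squares tends to $u^2H^2$. A Taylor expansion of $\log L_n$ and the central limit theorem give
\[
(L_n,\xi_n)\stackrel d\to\bigl(e^{u\Delta-u^2H^2/2},\,\xi\bigr).
\]
Here $(\Delta,\xi)$ is centered normal, with $\var(\Delta)=H^2$, $\var(\xi)=q\Gamma$, and $\cov(\Delta,\xi)=-qx$. Both $L_n$ and its limit have mean one, so $L_n$ is uniformly integrable.

Pass to a subsequence along which $\E_PI_n$ tends to its upper limit and $(L_n,\xi_n,I_n)$ converges jointly in distribution. Call the last component of the limit $I$. Then \eqref{weighted} yields $\E[e^{u\Delta}g(\xi)(I-\alpha)]\le0$.

Let $\beta:=x/\Gamma$, with $\beta:=0$ if $\Gamma=0$, in which case $x=0$. Take $g(\xi)=\min\{e^{u\beta\xi},M\}$ and let $M\to\infty$. With $Z:=\Delta+\beta\xi$ we obtain
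\[
\E[e^{uZ}I]\le\alpha\,\E[e^{uZ}],\qquad \omega^2:=\var(Z)=H^2-q\Gamma\beta^2 .
\]
Thus $I$ is a level $\alpha$ test of the measure with density proportional to $e^{uZ}$, under which $Z\sim N(u\omega^2,\omega^2)$. The Neyman--Pearson lemma gives $\E I\le\Phi(u\omega-z_\alpha)$.

\emph{Step 4: the constant.}
Using $x=\beta\Gamma$ and expanding shows that
\[
(d-qx)^2-\Bigl(\frac{d^2}{H^2}-q\Gamma\Bigr)\omega^2=q\Gamma\Bigl(\frac{d\beta}H-H\Bigr)^2\ge0 .
\]
Since $d^2/H^2\ge V'$, it follows that $u\omega=t'\omega/(d-qx)\le t'/\sqrt{V'-q\Gamma}$. Letting $t'\downarrow t$ and $V'\uparrow V$ proves \eqref{envelope}. \qed

\subsection*{Proof of Theorem \ref{valid}}
It suffices to consider an arbitrary sequence of populations. Let $F=F^p$, take $\psi^n$ from Lemma \ref{stable}, and set
\[
G_n:=\sqrt n(\hat F-F)\psi^n,\qquad s_n:=\sigma_n(P^p,\psi^n),\qquad m_n:=\max\{z_\alpha s_n,\eta_n\}.
\]
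By Assumption \ref{tuning}, $\kappa_n^{-1/2}$, $\lambda_n^{1/2}$, and $n^{-1/4}$ are all $o(\eta_n)$. Let $E_n$ be the event that $\hat b_L(\alpha)>\tau$ and $\|\hat F-F\|\le\lambda_n$. The second condition has probability tending to one, so it is enough to bound $\pr(E_n)$.

On $E_n$ we have $P^pc=\tau<\hat\tau_L$, so the true distribution $P^p$ satisfies \eqref{feasible}. Hence $\hat P$ exists and $\hat Pc^2\le P^pc^2+1/n$. Lemma \ref{varid}, applied to both distributions, gives $\hat\sigma^2\ge\sigma_n^2(P^p,\hat\psi)-O(\lambda_n)$.

The map $\sigma_n(P^p,\cdot)$ is a seminorm and is bounded by $CV_F^{1/2}$. Lemma \ref{stable} therefore gives $\hat\sigma\ge s_n-o_p(\eta_n)$ on $E_n$. By Lemma \ref{clt}(b),
\[
\max\{\hat k(\alpha),\eta_n\}\ge m_n-o_p(\eta_n)\quad\text{on }E_n .
\]
On the other hand, $F\hat\psi\le\tau$ because $\hat\psi$ is a minorant. So on $E_n$,
\[
\max\{\hat k(\alpha),\eta_n\}<\sqrt n(\hat\tau_L-\tau)\le\sqrt n(\hat F-F)\hat\psi=G_n+o_p(\eta_n).
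\]
For every $\epsilon\in(0,1)$ we conclude that $\pr(E_n)\le\pr(G_n>(1-\epsilon)m_n)+o(1)$.

If $s_n\le n^{-1/4}$, the right side is $o(1)$ by Chebyshev's inequality. Otherwise Lemma \ref{clt}(a) bounds it by $1-\Phi((1-\epsilon)z_\alpha)+o(1)$. Letting $\epsilon\downarrow0$ completes the proof. \qed

\subsection*{Proof of Corollary \ref{two}}
Along any sequence of populations, Lemma \ref{stable} gives nonrandom $l_n\le\tau\le u_n$ with $\hat\tau_L=l_n+o_p(\lambda_n)$ and $\hat\tau_U=u_n+o_p(\lambda_n)$. We may pass to a subsequence on which one of three cases holds.

If $\tau-l_n\ge\lambda_n/3$, the lower endpoint is below $\tau$ with probability tending to one. The upper endpoint is at least $\hat b_U(\alpha)$, so Theorem \ref{valid} applies. The case $u_n-\tau\ge\lambda_n/3$ is symmetric. In the remaining case $u_n-l_n<2\lambda_n/3$, so $\hat\alpha=\alpha/2$ with probability tending to one. Theorem \ref{valid} and the union bound then apply. \qed

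\subsection*{Proof of Theorem \ref{attain}}
Let $\psi^*\in\Psi$ be efficient. Since $v\le v_\Psi\le V_F(\psi^*)=V$, Lemma \ref{basic} gives $v_\Psi(\lambda)\uparrow V$ as $\lambda\downarrow0$. Recall that $\sup_\Psi J_\lambda=\tau_L-\lambda v_\Psi(\lambda)$.

\emph{The estimator.}
We have $\sup_\Psi J_{\lambda_n}-J_{\lambda_n}(\psi^*)=o(\lambda_n)$, so \eqref{concave} gives $V_F(\psi^n-\psi^*)\to0$. By Lemma \ref{stable} and Chebyshev's inequality,
\begin{equation}\label{linear}
V_F(\hat\psi-\psi^*)=o_p(1),\qquad(\hat F-F)\hat\psi=(\hat F-F)\psi^*+o_p(n^{-1/2}).
\end{equation}
To bound the bias, we use the identity $F\psi=2J_\lambda(\psi)-J_{2\lambda}(\psi)$. By Lemma \ref{stable},
\[
F\hat\psi\ge2\{\tau_L-\lambda_nv_\Psi(\lambda_n)\}-\{\tau_L-2\lambda_nv_\Psi(2\lambda_n)\}-o_p(n^{-1/2}),
\]
and therefore
\begin{equation}\label{bias}
0\le\sqrt n(\tau_L-F\hat\psi)\le2\rho_n+o_p(1).
\end{equation}

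\emph{The variance.}
We always have $\rho_n=o(\kappa_n)$, so $\hat\tau_L=\tau_L+o_p(\lambda_n)$. With probability tending to one, $P$ therefore satisfies \eqref{feasible}, and $\hat Pc^2\le Pc^2+1/n$.

Conversely, suppose that $\|F(Q_j)-F\|\to0$ and $\limsup_jQ_jc\le\tau_L$. By lower semicontinuity, every weak limit point of $Q_j$ lies in $\cC(F)$ and attains $\tau_L$. Compactness and lower semicontinuity of $c^2$ then give $\liminf_jQ_jc^2\ge Pc^2$. It follows that $\hat Pc^2\to Pc^2=\Gamma+\tau_L^2$ in probability. Lemma \ref{varid} and \eqref{linear} now give $\hat\sigma^2\to V-q\Gamma$ in probability.

\emph{The limit distribution.}
If $\rho_n\to0$, then \eqref{linear} and \eqref{bias} give $\hat\tau_L=\hat F\psi^*+o_p(n^{-1/2})$. Since $\psi_+^*\le c$ and $P(c-\psi^*_+)=0$, we have $\tau=F^p\psi^*$ almost surely. Hence
\[
\sqrt n(\hat\tau_L-\tau)=\sqrt n(\hat F-F^p)\psi^*+o_p(1).
\]
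By Lemma \ref{clt}(b) this converges to $N(0,\sigma^2(F))$. Also $\max\{\hat k(\alpha),\eta_n\}\to z_\alpha\sigma(F)$ in probability. This gives the stated limit, including when $\sigma(F)=0$.

\emph{Part (i).}
We have $\rho_n\le\{V-v_\Psi(2\lambda_n)\}\log n$ and $|\log\lambda_n|\sim\frac12\log n$, which gives the first statement. For finite $\cY$, \eqref{exact} shows that $v_\Psi(\lambda)=V$ for small $\lambda$.

\emph{Part (ii).}
For $m\ge n\ge55$ we have $\lambda_m/\lambda_n\le(n/m)^{1/4}$. For each $l>0$, the sample sizes $n\ge55$ with $l\in[\lambda_n,2\lambda_n]$ are thus within a factor $16$ of each other, and their reciprocals sum to at most $4$. Integrating over $l$ against the measure $-dv_\Psi$, whose mass is at most $V$, gives
\[
\sum_{n\ge55}\frac{\rho_n}{n\log n}=\sum_{n\ge55}\frac{v_\Psi(\lambda_n)-v_\Psi(2\lambda_n)}n\le4V .
\]
Choose $a_n\to\infty$ with $\sum_na_n\rho_n/(n\log n)<\infty$, and let $S:=\{n:\rho_n\le1/a_n\}$. Then $\rho_n\to0$ along $S$, and $\sum_{n\notin S}1/(n\log n)<\infty$. By Kronecker's lemma, $S$ has logarithmic density one. \qed

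\subsection*{Proof of Corollary \ref{sharp}}
The statements for cases (a), (c), and (d) follow from Proposition \ref{classes} and Theorems \ref{valid} and \ref{attain}, with $\kappa_n=\log n$.

In case (b), let $\psi^*$ be efficient at $F$ and take $\Psi=\{\psi^*\}$, so that $\rho_n=0$. Let $\cG$ consist of the functions $\psi_w^*$, their squares, and the functions $2^{-j}g_j$, where $(g_j)$ is dense in the unit ball of $C(\cY)$. Assumption \ref{entropy} then holds, and the same two theorems apply. \qed

\section*{References}
\begingroup\footnotesize
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M., D. P. Green, and D. K. K. Lee (2014): ``Sharp bounds on the variance in randomized experiments,'' \emph{Annals of Statistics}, 42, 850--871.

Bolthausen, E. (1984): ``An estimate of the remainder in a combinatorial central limit theorem,'' \emph{Z. Wahrsch. Verw. Gebiete}, 66, 379--386.

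Brennan, J., S. Lahaie, A. Javanmard, N. Doudchenko, and J. Pouget-Abadie (2024): ``Integer programming for generalized causal bootstrap designs,'' arXiv:2410.21464.

Caughey, D., A. Dafoe, X. Li, and L. Miratrix (2023): ``Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects,'' \emph{JRSS B}, 85, 1471--1491.

Chernozhukov, V., S. Lee, and A. M. Rosen (2013): ``Intersection bounds: estimation and inference,'' \emph{Econometrica}, 81, 667--737.

Costa, B. N., and F. F. Gunsilius (2026): ``Partial identification with entropy regularized optimal transport,'' arXiv:2609.40156.

Du, J., and X. Li (2026): ``Sharp design-based inference for quantiles of individual treatment effects,'' arXiv:2611.00607.

Fan, Y., and S. S. Park (2010): ``Sharp bounds on the distribution of treatment effects and their statistical inference,'' \emph{Econometric Theory}, 26, 931--951.

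Fang, Z., and A. Santos (2019): ``Inference on directionally differentiable functions,'' \emph{Review of Economic Studies}, 86, 377--412.

Gafarov, B. (2019): ``Simple subvector inference on sharp identified set in affine models,'' arXiv:1904.00111.

Galichon, A., and M. Henry (2026): ``An econometrician's guide to optimal transport,'' arXiv:2604.04227.

Harshaw, C., J. Middleton, and F. S\"avje (2026): ``Optimized variance estimation under interference and complex experimental designs,'' arXiv:2112.01709.

Heckman, J. J., J. Smith, and N. Clements (1997): ``Making the most out of programme evaluations and social experiments,'' \emph{Review of Economic Studies}, 64, 487--535.

Hirano, K., and J. R. Porter (2012): ``Impossibility results for nondifferentiable functionals,'' \emph{Econometrica}, 80, 1769--1790.

Hoffman, A. J. (1952): ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, 49, 263--265.

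Imbens, G. W., and C. F. Manski (2004): ``Confidence intervals for partially identified parameters,'' \emph{Econometrica}, 72, 1845--1857.

Imbens, G. W., and K. Menzel (2021): ``A causal bootstrap,'' \emph{Annals of Statistics}, 49, 1460--1488; arXiv:1807.02737.

Ji, W., L. Lei, and A. Spector (2023): ``Model-agnostic covariate-assisted inference on partially identified causal effects,'' arXiv:2310.08115.

Kaido, H., and A. Santos (2014): ``Asymptotically efficient estimation of models defined by convex moment inequalities,'' \emph{Econometrica}, 82, 387--413.

Liero, M., A. Mielke, and G. Savar\'e (2018): ``Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures,'' \emph{Inventiones Mathematicae}, 211, 969--1117.

Lin, S., Z. Gao, J. Blanchet, and P. Glynn (2026): ``Statistical inference in causal partial identification with smooth densities,'' arXiv:2602.20681.

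Makarov, G. D. (1982): ``Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed,'' \emph{Theory Probab. Appl.}, 26, 803--806.

Neyman, J. (1923): ``On the application of probability theory to agricultural experiments,'' translated in \emph{Statistical Science}, 5 (1990), 465--472.

Rieder, H. (2000): ``One-sided confidence about functionals over tangent cones,'' working paper.

Sion, M. (1958): ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, 8, 171--176.

Sommerfeld, M., and A. Munk (2018): ``Inference for empirical Wasserstein distances on finite spaces,'' \emph{JRSS B}, 80, 219--238.

Stewart, G. W. (1989): ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, 112, 189--193.

Strassen, V. (1965): ``The existence of probability measures with given marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.

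van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}. Springer.

van der Vaart, A. W., and J. A. Wellner (2011): ``A local maximal inequality under uniform entropy,'' \emph{Electronic Journal of Statistics}, 5, 192--203.

Yu, H., K. Zhu, and H. Liu (2024): ``Sharp variance estimator and causal bootstrap in stratified randomized experiments,'' arXiv:2401.16667.

\endgroup
\end{document}
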